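# Lower Bounds for Linear and Semidefinite Formulations of Exchangeable Marginal Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many constraints are needed to describe the pairwise marginals of exchangeable random variables. For $n$ variables with $q$ states, the standard description has one auxiliary variable for each of the $N=\binom{n+q-1}{q-1}$ histograms. We first show that every exact linear formulation has $\Omega(N/(qn)^{80})$ inequalities. Counting is therefore optimal up to a polynomial factor whose degree does not depend on $q$. We then show that every exact semidefinite formulation has size $\Omega(N^{1/7}/(qn)^5)$. These bounds are informative for large $q$. For linear formulations we also prove a bound of $\Omega(\sqrt n/\log n)$ for every $q\ge3$, whereas logarithmic size is known to suffice for $q=2$. The two main bounds hold for the second-moment polytope of any set of grid points. In particular, the correlation polytope on $d$ binary variables has linear extension complexity $2^{d-O(\log d)}$ and semidefinite extension complexity at least $2^{d/7-O(\log d)}$. No complexity assumption is used.

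## 1 Introduction

Lifted variational inference uses the symmetries of a probabilistic model to replace a large optimization problem by a small one [4, 18]. In a relational model, the number of distinct marginals is often independent of the number $n$ of objects. The set of feasible marginals, the lifted marginal polytope, then has fixed dimension, although its shape changes with $n$.

Bui, Huynh and Sontag [5] showed that the accuracy of lifted tree-reweighted (TRW) inference depends strongly on how well this polytope is described. For a cluster of exchangeable binary variables they gave an exact description, with an auxiliary variable for each possible number of ones, in the spirit of counting elimination [17]. This is the only part of their method that requires binary variables, and the only one of their relaxations that grows with $n$. With $q$ states the same construction has size of order $n^{q-1}$. Kuželka and Wang [14] later studied the construction of relational marginal polytopes in time polynomial in $n$.

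One might hope to avoid this cost. The binary polytope is a polygon with a linear formulation of size $O(\log n)$ [1]. Moreover, the familiar lower bounds on formulations [7, 12, 16] need the dimension to grow. In fixed dimension, the best bounds we know for a polytope with $N$ vertices have order $N^{1/2}$ for linear formulations and $N^{1/4}$ for semidefinite ones. They concern generic or random polytopes [8, 10, 15] and say nothing about a given lattice polytope. Kwan, Sauermann and Zhao [15] obtain a linear bound of $N^{1-o(1)}$, but in a dimension that tends to infinity.

In this paper we show that the binary case is an exception. We prove that:

1. no linear formulation improves on counting by more than a fixed polynomial factor (Theorem 3);
2. three states already force linear formulations to have size polynomial in $n$ (Theorem 4);
3. semidefinite formulations need size $n^{\Omega(q)}$ once $q$ is a large enough constant (Theorem 6).

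The first result gives, for every $\gamma>0$, explicit polytopes of fixed dimension with $N$ vertices that need $N^{1-\gamma}$ inequalities.

The arguments also apply to ground models. For the correlation polytope on $d$ variables, the best published bounds known to us are $1.5^d$ for linear formulations [12] and $2^{\Omega(d^{2/13})}$ for semidefinite ones [16]. We obtain $2^d/\mathrm{poly}(d)$, whose base is optimal, and $2^{d/7}/\mathrm{poly}(d)$.

Both main proofs start from one observation: the mass that a function on grid points places near a random hyperplane varies very smoothly with the hyperplane. Section 3 makes this precise. Sections 4 and 5 treat linear and semidefinite formulations, and Section 6 collects the consequences. The remaining proofs are in the supplementary material.

## 2 Background

Variational upper bounds on the log-partition function $A(\theta)$ have the form

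$$
B(\theta)=\sup_{\tau\in\mathrm{OUTER}}\ \langle\theta,\tau\rangle+\tilde H(\tau), \tag{1}
$$

where OUTER contains the marginal polytope and $\tilde H$ bounds the entropy from above. The set OUTER is chosen once and used for all $\theta$.

Let $\xi_1,\dots,\xi_n$, with $n\ge2$, be exchangeable variables with values in $\{1,\dots,q\}$. The *exchangeable marginal polytope* $\mathcal M_{n,q}$ is the set of possible laws $\tau$ of $(\xi_1,\xi_2)$. If exactly $x_i$ variables take the value $i$, then

$$
\tau_{ij}=\frac{x_ix_j-\delta_{ij}x_i}{n(n-1)},
$$

and $\mathcal M_{n,q}$ is the convex hull of these points.

We work in a more general setting. For $d,n\ge1$ and a nonempty set $X\subseteq\{0,\dots,n\}^d$, put $N=|X|$ and

$$
P(X)=\operatorname{conv}\{(x,xx^\top):x\in X\}.
$$

This polytope has $N$ vertices and dimension at most $d(d+3)/2$. Dropping the last count shows that $\mathcal M_{n,q}$ is affinely isomorphic to $P(X)$ for $d=q-1$ and $X=\{x\in\mathbb Z_{\ge0}^d:\sum_ix_i\le n\}$.

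A *linear formulation* of size $r\ge1$ expresses a set as an affine image of a polyhedron with $r$ inequalities. A *semidefinite formulation* of size $r$ uses an $r\times r$ linear matrix inequality instead. Equations and auxiliary variables are free. The least possible size is called the linear or semidefinite *extension complexity*. Using one nonnegative variable per point of $X$ gives the *counting formulation* of $P(X)$, of size $N$.

For $h=(a,b)\in\mathbb R^d\times\mathbb R$, define

$$
t_h(x)=\langle a,x\rangle-b,\qquad \ell_h(\mu,\Sigma)=a^\top\Sigma a-2b\langle a,\mu\rangle+b^2 .
$$

The affine function $\ell_h$ takes the value $t_h(x)^2$ at $(x,xx^\top)$. Thus $\ell_h\ge0$ on $P(X)$. If $a\in\mathbb Z^d$ and $b\in\mathbb Z+\frac12$, then $\ell_h\ge\frac14$ on $P(X)$. For binary vectors the latter are the hypermetric inequalities. We use no other valid inequalities.

**Example.** For $q=2$, the polytope is the convex hull of the points $(x,x^2)$ with $0\le x\le n$. The choice $a=1$, $b=j+\frac12$ gives $(x-j)(x-j-1)\ge0$. For $j=0,\dots,n-1$, these are all but one of its edges.

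We use the following standard consequence of duality [7, 9, 21]. The supplementary material recalls its proof.

**Lemma 1.** *Let $R\supseteq P(X)$ and $\sigma\in\mathbb R$, and suppose that $\ell_h+\sigma\ge0$ on $R$ for all $h$ in a measurable set. Put $M(x,h)=t_h(x)^2+\sigma$ for these $h$.*

*(a) If $R$ has a linear formulation of size $r$, then $M(x,h)=\sum_{i=0}^ru_i(x)v_i(h)$ with nonnegative $u_i$ and nonnegative measurable $v_i$.*

*(b) If $R$ has a semidefinite formulation of size $r$, then $M(x,h)=\operatorname{tr}U(x)V(h)$ with positive semidefinite matrices of order at most $r+1$.*

## 3 Smoothing Framework

Fix an integer $L\ge4dn$ and a number $0<\varepsilon\le\frac14$. Put

$$
T=2Ldn,\qquad \omega=\frac{dn}{L},\qquad H=[0,L)^d\times[-T,T).
$$

Note that $\omega T=2(dn)^2$ does not depend on $L$. We give $H$ the measure $dh=L^{-d}\,da\,db$, of total mass $2T$. For $h\in H$ we have $|t_h(x)|\le2T$. For fixed $a$ and $x$, the values of $t_h(x)$ cover $[-2,2]$ as $b$ varies. We write $\mathbb E_x$ for the uniform average over $X$.

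Let $k$ be the uniform probability density on $[-\varepsilon,\varepsilon]$, and let $K$ be its low-frequency part:

$$
K(t)=\int_{-\omega}^{\omega}\hat k(\zeta)e^{2\pi i\zeta t}\,d\zeta .
$$

The function $K$ is real. Since $|\hat k|\le1$,

$$
|K^{(j)}(t)|\le2\omega(2\pi\omega)^j\qquad(j\ge0). \tag{2}
$$

So $k$ is nonnegative and localized, while $K$ varies slowly. The next lemma says that averages over a large set $X$ can hardly distinguish them. Its proof is a second-moment Fourier calculation of the kind used for random subset sums [2].

**Lemma 2.** *For every function $g$ from $X$ to a Euclidean space and every $\alpha\in\mathbb R$,*

$$
\int_H\big\|\mathbb E_x\,g(x)\,(k-K)(t_h(x)-\alpha)\big\|^2dh\le\frac{\mathbb E_x\|g(x)\|^2}{\varepsilon N}.
$$

*The same bound holds with $b$ integrated over all of $\mathbb R$.*

*Proof.* By Plancherel's identity in $b$, the integral over all $b$ equals

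$$
\int_{|\zeta|>\omega}|\hat k(\zeta)|^2\ \mathbb E_a\big\|\mathbb E_x\,g(x)e^{2\pi i\zeta\langle a,x\rangle}\big\|^2d\zeta .
$$

Let $\varphi(\zeta)=\mathbb E\,e^{2\pi i\zeta a_1}$, so that $|\varphi(\zeta)|\le1/(\pi L|\zeta|)$. The expectation over $a$ is

$$
\frac1{N^2}\sum_{x,x'\in X}\langle g(x),g(x')\rangle\prod_{j=1}^d\varphi\big(\zeta(x_j-x'_j)\big).
$$

For $|\zeta|>\omega$ and fixed $x$, the absolute values of the products sum over $x'$ to at most

$$
\Big(1+\frac{2n}{\pi L\omega}\Big)^d\le e^{2/\pi}<2 .
$$

Since $2|\langle g(x),g(x')\rangle|\le\|g(x)\|^2+\|g(x')\|^2$, the expectation is at most $2\,\mathbb E_x\|g\|^2/N$. Finally, $\int|\hat k|^2=1/(2\varepsilon)$. ∎

Matrices carry the Frobenius norm throughout. To apply the lemma to all quadratic weights at once, we use

$$
y(x)=\Big(1,\frac{x}{n\sqrt d}\Big),\qquad \|y(x)y(x)^\top\|\le2 .
$$

Every quadratic polynomial in $x$ has the form $\langle C,y(x)y(x)^\top\rangle$. We call $C$ its coefficient matrix.

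## 4 Linear Formulations

### 4.1 Near-Optimality of Counting

In this subsection we take

$$
S=2dn^2,\qquad\varepsilon=\frac1{6dS},
$$

and let $L$ be the least multiple of $2(n+1)$ that is at least $5\cdot10^5d^{11}n^{13}$. Thus $T=\Theta(d^{12}n^{14})$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that $R\supseteq P(X)$ and that $\ell_h\ge-\varepsilon^2$ on $R$ for all $h\in H$. Then every linear formulation of $R$ has size at least*

$$
\frac{c\,N}{(dn)^{80}} .
$$

*In particular, this holds for $R=P(X)$.*

The idea is as follows. To build up $t_h^2$, a factor $u_i$ should have mass near $t_h=1$ and almost none near $t_h=0$. If it does this for two nearby hyperplanes, smoothness forces its mass onto the points where their affine functions agree. A factor that serves many hyperplanes therefore serves few points.

*Proof.* By Lemma 1, write $M(x,h)=t_h(x)^2+\varepsilon^2=\sum_{i=0}^ru_i(x)v_i(h)$. In the first two steps we fix one term $uv$ and omit its index. Define

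$$
\begin{aligned}
m(h)&=\mathbb E_x\,u(x)\,k(t_h(x)-1),\\
\nu(h)&=\mathbb E_x\,u(x)\,k(t_h(x)),\\
e(h)&=\sum_{\alpha\in\{-1,0,1\}}\big\|\mathbb E_x\,u(x)\,y(x)y(x)^\top(k-K)(t_h(x)-\alpha)\big\|,\\
\Delta(h)&=S^2\nu(h)+2S^2e(h)+42S^3\omega^4\,\mathbb E_xu .
\end{aligned}
$$

With $\|u\|_2^2=\mathbb E_xu^2$, Lemma 2 gives

$$
\|e\|_{L^2(H)}\le\frac{6\|u\|_2}{\sqrt{\varepsilon N}} . \tag{3}
$$

Partition $[0,L)$ into progressions $\{\beta,\beta+2,\dots,\beta+2n\}$, where $\beta\in[0,2)+2(n+1)\mathbb Z$. A *block* is a product of $d$ such progressions with a single value of $b$. The blocks partition $H$, and each has $(n+1)^d$ points. Replacing a function by its average over each block preserves its integral.

**Step 1: two hyperplanes in a block.** Let $h=(a,b)$ and $h'=(a+z,b)$ lie in the same block. We claim that

$$
\mathbb E_x\big[u(x)\,k(t_h(x)-1)\,\mathbf 1\{\langle z,x\rangle\ne0\}\big]\le\Delta(h)+\Delta(h'). \tag{4}
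$$

Write $t=t_h(x)$ and $s=\langle z,x\rangle$. Then $s$ is an even integer, $|s|\le S$, and $t_{h'}(x)=t+s$. Quadratic interpolation of $K$ at $t-1,t,t+1$ gives

$$
\frac{s(s-1)}2K(t-1)+\frac{s(s+1)}2K(t+1)=K(t+s)+(s^2-1)K(t)+\mathrm{rem}.
$$

By (2), $|\mathrm{rem}|\le\frac16S^3\sup|K'''|\le84S^3\omega^4$.

Multiply by $u(x)$, average over $x$, and replace $K$ by $k$. We have $s=\langle(0,n\sqrt d\,z),y(x)\rangle$ and $\|n\sqrt d\,z\|\le S$. Hence each of the three quadratic weights has a coefficient matrix of norm at most $2S^2$, and the replacement costs at most $2S^2e(h)+e(h')$.

After the replacement, the two main terms on the right total at most $\nu(h')+S^2\nu(h)$. On the left, both weights are nonnegative because $s$ is an integer. Since $s$ is even, $s(s-1)/2\ge1$ whenever $s\ne0$. This proves (4).

**Step 2: many hyperplanes leave few points.** Call $h$ *good* if $m(h)>4d\,\Delta(h)$. List the good points of a block as $h_1,h_2,\dots$ in nondecreasing order of $m$, with $h_l=(a^{(l)},b)$. Fix $l$, and let $Z$ be the span of the vectors $a^{(l')}-a^{(l)}$ with $l'\le l$. Put $j=\dim Z$.

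An affine subspace of dimension $j$ contains at most $(n+1)^j$ points of a product of $d$ sets of size $n+1$, because some $j$ coordinates determine its points. Applying this first to the block and then to $\{0,\dots,n\}^d$ gives

$$
l\le(n+1)^j,\qquad |X\cap Z^\perp|\le(n+1)^{d-j}\le\frac{(n+1)^d}{l}.
$$

Choose a basis of $Z$ among the spanning differences. For each basis vector, the right side of (4), with $h=h_l$, is at most $m(h_l)/(2d)$. There are at most $d$ basis vectors, so at least half of $m(h_l)$ comes from $X\cap Z^\perp$.

Wherever $k(t_h(x)-1)\ne0$, we have $u(x)v(h)\le M(x,h)\le2$. A single point $x$ therefore contributes at most $1/(\varepsilon N)$ to $v(h)m(h)$. Consequently,

$$
v(h_l)\,m(h_l)\le\frac{2(n+1)^d}{l\,\varepsilon N}.
$$

The sum of $1/l$ over a block is at most $1+d\ln(n+1)\le2dn$. Averaging over each block and integrating gives

$$
\int_{\text{good}}v\,m\,dh\le\frac{8dnT}{\varepsilon N}. \tag{5}
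$$

**Step 3: summing over the terms.** The factorization gives

$$
\sum_i\int_Hv_im_i\,dh=\int(t^2+\varepsilon^2)\,k(t-1)\,dt\ge1 . \tag{6}
$$

The points that are not good contribute at most $4d\sum_i\int v_i\Delta_i\,dh$. We bound the three parts of $\Delta_i$ in turn, using $M\le5T^2$. First,

$$
4dS^2\sum_i\int_Hv_i\nu_i\,dh=4dS^2\int(t^2+\varepsilon^2)k(t)\,dt\le8dS^2\varepsilon^2<\frac14 .
$$

Second, by the choice of $L$,

$$
168\,dS^3\omega^4\int_H\mathbb E_xM\,dh\le1680\,dS^3\omega^4T^3=\frac{107520\,d^{11}n^{13}}{L}<\frac14 .
$$

Third, nonnegativity gives $\sum_i(u_iv_i)^2\le M^2$, so $\sum_i\|u_i\|_2^2\|v_i\|_{L^2(H)}^2\le50T^5$. By (3) and the Cauchy–Schwarz inequality,

$$
8dS^2\sum_i\int_Hv_ie_i\,dh\le48\,dS^2\sqrt{\frac{50(r+1)T^5}{\varepsilon N}} .
$$

Combining these bounds with (5) and (6) yields

$$
\frac12\le\frac{8(r+1)dnT}{\varepsilon N}+48\,dS^2\sqrt{\frac{50(r+1)T^5}{\varepsilon N}} .
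$$

Hence $r+1=\Omega\big(\varepsilon N/(d^2S^4T^5)\big)=\Omega\big(N/(d^{68}n^{80})\big)$. ∎

### 4.2 Three States

For $\mathcal M_{n,q}$ with $q$ fixed, Theorem 3 gives $\Omega(n^{q-81})$, which says nothing when $q$ is small. A separate argument shows that polynomial growth begins as soon as the variables are not binary.

**Theorem 4.** *For every $q\ge3$, every linear formulation of $\mathcal M_{n,q}$ has size $\Omega(\sqrt n/\log n)$.*

The proof, given in the supplementary material, shows that no single term $u(x)v(h)$ can distinguish well between two adjacent thin strips along a random line. It is related to the small discrepancy of matrices of sign-rank three [11] and to the hyperplane separation bound [19].

### 4.3 Effect on Variational Bounds

Theorem 3 applies to relaxations as well as exact descriptions. It therefore limits the accuracy of (1), even when the potentials are bounded.

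**Corollary 5.** *For each $q\ge2$ there is $c_q>0$ with the following property. Let $m$ be an integer with $1\le m\le n/q$. Suppose that OUTER contains $\mathcal M_{n,q}$, lies in its affine hull, and has a linear formulation of size less than $c_qm^{q-81}$. Suppose also that $\tilde H\ge0$ on OUTER. Then some exchangeable pairwise model with all log-potentials in $[-1,1]$ satisfies*

$$
B(\theta)-A(\theta)\ge\frac{c_q\,n^2}{m^{32}}-n\ln q .
$$

The proof is in the supplementary material. The hypothesis on $\tilde H$ holds for the TRW entropy on any subset of the local polytope, since it is an average of tree entropies. For fixed $q>81$ and $0<\delta<1$, an error of $O(n^{2-\delta})$ on all such models thus requires $\Omega(n^{\delta(q-81)/32})$ linear constraints.

## 5 Semidefinite Formulations

One matrix inequality of order $d+1$ implies all the inequalities $\ell_h\ge0$. A semidefinite lower bound must therefore use something more, and we use integrality.

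**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Suppose that $R\supseteq P(X)$ and that $\ell_{(a,b)}\ge\frac18$ on $R$ for all $a\in\mathbb Z^d$ and $b\in\mathbb Z+\frac12$. Then every semidefinite formulation of $R$ has size at least*

$$
\frac{c\,N^{1/7}}{(dn)^5} .
$$

*In particular, this holds for $R=P(X)$.*

We construct a signed measure that behaves as if it were supported near $\langle a,x\rangle=b$, although $a$ is integral and $b$ is a half-integer. Objects of this kind underlie the knapsack bound of Grigoriev [20] and its use by Lee, Raghavendra and Steurer [16]. Here the required positivity is first established for real $(a,b)$, where it comes from actual points of $X$. It is then transferred to the lattice by counting zeros of a determinant.

*Proof.* Put $D=dn$. By Lemma 1,

$$
t_h(x)^2-\tfrac18=\operatorname{tr}U(x)V(h)\qquad\big(x\in X,\ h\in\mathbb Z^d\times(\mathbb Z+\tfrac12)\big). \tag{7}
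$$

Compress the matrices to the range of $\sum_xU(x)$, and let $r\ge1$ be their resulting order. It suffices to prove $N=O(r^7D^{32})$.

We use Section 3 with

$$
\varepsilon=\tfrac14,\qquad L=2\cdot10^5\,rD^5,\qquad T=2LD .
$$

Let $H_0=H\cap\big(\mathbb Z^d\times(\mathbb Z+\frac12)\big)$. Suppose, for a contradiction, that

$$
N>3\cdot10^9\,r^2D^2T^5 . \tag{8}
$$

**Step 1: rescaling.** As in [3], we first bound the factors. Choose a probability vector $\pi$ on $X$ that maximizes $\det\sum_x\pi_xU(x)$. Applying a congruence to the $U(x)$ and the dual congruence to the $V(h)$, we may assume $\sum_x\pi_xU(x)=I$. The derivative of the log-determinant toward the point mass at $x$ is $\operatorname{tr}U(x)-r$, and it is nonpositive. Averaging (7) under $\pi$ bounds $\operatorname{tr}V(h)$. Thus

$$
\|U(x)\|\le\operatorname{tr}U(x)\le r,\qquad\operatorname{tr}V(h)\le4T^2\quad(h\in H_0). \tag{9}
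$$

**Step 2: a polynomial kernel.** Let $m=140D^2$, and let $p$ be the Taylor polynomial of $K$ at $0$ of degree $m-1$. For $|t|\le2T$, (2) and $m!\ge(m/e)^m$ give

$$
|K(t)-p(t)|\le2\omega\,\frac{(8\pi D^2)^m}{m!}\le2\omega\,2^{-m}.
$$

Since $N\le2^D$ and $\omega\le\frac14$, we have $2T(2\omega2^{-m})^2\le1/N$.

Take $g(x)=\big(U(x)/r,\ y(x)y(x)^\top\big)$, which has norm at most $3$, and put

$$
E(h)=\big\|\mathbb E_x\,g(x)\,(k-p)(t_h(x))\big\| .
$$

Lemma 2 and the triangle inequality give $\|E\|_{L^2(H)}\le9/\sqrt N$. Set $\eta=72D/\sqrt{TN}$. By Markov's inequality, $E(h)\le\eta$ outside a fraction at most $1/(128D^2)$ of $H$.

Define

$$
F(h)=\mathbb E_x\,U(x)\,p(t_h(x)),\qquad G(h)=\mathbb E_x\big(t_h(x)^2-\tfrac18\big)p(t_h(x)).
$$

Both are polynomial in $h$ on all of $\mathbb R^{d+1}$. Consider the set

$$
\mathcal S=\{h:\ F(h)+2r\eta I\succ0,\quad G(h)+8r\eta T^2<0\}.
$$

**Step 3: $\mathcal S$ contains no point of $H_0$.** For $h\in H_0$, equation (7) gives $\operatorname{tr}F(h)V(h)=G(h)$. If $F(h)+2r\eta I\succ0$, then by (9),

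$$
0\le\operatorname{tr}\big[(F(h)+2r\eta I)V(h)\big]\le G(h)+8r\eta T^2 .
$$

So $h\notin\mathcal S$.

**Step 4: $\mathcal S$ has large volume.** Let $w(h)=\mathbb E_x\,k(t_h(x))$, so that $\int_Hw\,dh=1$. Split $w$ into low and high frequencies in $b$. Plancherel's identity, Lemma 2 with $g=1$, and $N\ge T$ give

$$
\int_Hw^2\,dh\le2\omega+\frac4N\le\frac{8D^2}{T}.
$$

The set where $w\ge1/(4T)$ carries at least half of the integral of $w$. By the Cauchy–Schwarz inequality, it occupies a fraction at least $1/(64D^2)$ of $H$. Hence on a fraction at least $1/(128D^2)$ of $H$, both $w(h)\ge1/(4T)$ and $E(h)\le\eta$.

Every such $h$ belongs to $\mathcal S$. Indeed, $\mathbb E_xU(x)k(t_h(x))\succeq0$, so $F(h)\succeq-r\eta I$. Next, $t^2-\frac18\le-\frac1{16}$ on the support of $k$, and $t_h^2-\frac18$ has a coefficient matrix of norm at most $b^2+n^2d\|a\|^2+\frac18\le2T^2$. Therefore

$$
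G(h)+8r\eta T^2\le-\frac{w(h)}{16}+2T^2\eta+8r\eta T^2\le-\frac1{64T}+10r\eta T^2<0,
$$

where the last inequality follows from (8).

**Step 5: lattice points versus volume.** We finish with a simple form of Davenport's principle [6]. Consider an axis-parallel line that meets $\mathcal S$. On this line, $\det(F+2r\eta I)$ and $G+8r\eta T^2$ are nonzero polynomials, of degrees at most $rm$ and $m+2$. Membership in $\mathcal S$ can change only at their zeros. So the line meets $\mathcal S$ in at most $rm+m+3\le3rm$ intervals.

The number of integers, or of half-integers, in an interval differs from its length by at most one. Start with a uniform point of $H$. Replace its coordinates, one at a time, by independent uniform lattice coordinates, ending with a uniform point of $H_0$. Every side of $H$ has integer length at least $L$. Conditioning on the other coordinates shows that each replacement changes the probability of $\mathcal S$ by at most $3rm/L$.

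Steps 3 and 4 now give

$$
\frac1{128D^2}\le\frac{3(d+1)rm}{L}\le\frac{840}{2\cdot10^5\,D^2},
$$

which is false. Hence (8) fails, and $N=O(r^2D^2T^5)=O(r^7D^{32})$. ∎

## 6 Consequences for Lifted and Ground Models

**Corollary 7.** *There is an absolute constant $c>0$ for which the following lower bounds on extension complexity hold.*

| Polytope | Linear | Semidefinite |
|---|---|---|
| $\mathcal M_{n,q}$, with $N=\binom{n+q-1}{q-1}$ | $cN/(qn)^{80}$ | $cN^{1/7}/(qn)^5$ |
| Lifted marginals of all atoms and pairs of atoms, for $d$ unary predicates on $n$ objects | $c(n+1)^d/(dn)^{80}$ | $c(n+1)^{d/7}/(dn)^5$ |
| Correlation polytope $P(\{0,1\}^d)$ | $c\,2^d/d^{80}$ | $c\,2^{d/7}/d^5$ |

*Proof.* The first and third rows are instances of Theorems 3 and 6. For the second, let $x_j$ count the true atoms of predicate $j$. The expectations of $x_j$ and $x_jx_l$ are linear in the lifted marginals, and every $x\in\{0,\dots,n\}^d$ occurs. So $P(\{0,\dots,n\}^d)$ is a linear image of the lifted polytope. Taking an image does not increase extension complexity. ∎

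In the first and third rows, the counting formulation matches the linear bound up to the displayed polynomial factor. The correlation polytope is the marginal polytope of the complete binary pairwise model, and it is affinely isomorphic to the cut polytope on $d+1$ vertices [13].

For fixed $d$ and growing $n$, the polytopes $P(\{0,\dots,n\}^d)$ have bounded dimension, $N$ vertices, and linear extension complexity $\Omega(N^{1-80/d})$. The square-root behaviour of random polytopes [15] therefore does not hold for all polytopes of fixed dimension.

## 7 Discussion and Conclusion

Exchangeability makes the dimension of the marginal polytope independent of the domain size. For binary variables it also permits an exact linear formulation of logarithmic size. We have shown that with three or more states the size must be polynomial in $n$. With $q$ states the exponent lies between $q-81$ and $q-1$, and semidefinite constraints still leave an exponent that grows linearly in $q$.

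The bounds concern a single formulation that serves all parameter vectors. They do not restrict cutting-plane methods or other algorithms that choose constraints after seeing the parameters.

We have not optimized the exponents $80$ and $5$. For fixed $q\le36$, the semidefinite bound as stated gives no growth in $n$. Whether three states admit semidefinite formulations of polylogarithmic size remains open, as does the best exponent in place of $1/7$.

## Supplementary Materials

**Proof of Lemma 1.** For each $x\in X$, choose a feasible point of the formulation that maps to $(x,xx^\top)$.

(a) Let $u_i(x)$ be the slack of the $i$th inequality at this point, and let $u_0=1$. By Farkas' lemma, an affine function that is nonnegative on the polyhedron agrees there with a nonnegative combination of the slacks and the constant $1$. So the finite system $\sum_iu_i(x)v_i=M(x,h)$, $x\in X$, has a nonnegative solution. The one of least norm is a semialgebraic function of $h$, hence measurable.

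(b) Restrict the matrix pencil to the affine hull of the feasible set. Its kernel at a relative interior point is contained in its kernel at every feasible point, and hence at every point of the affine hull. Removing this common kernel makes the formulation strictly feasible. By semidefinite duality, a nonnegative affine function then equals a nonnegative constant plus the trace of the pencil against a positive semidefinite matrix. Evaluate at the chosen points, and place the constant in one additional diagonal entry. ∎

**Proof of Theorem 4.** Let $m=\lfloor n/2\rfloor$ and $X=\{0,\dots,m\}^2$. The first and second moments of the first two counts map $\mathcal M_{n,q}$ onto a set that contains $P(X)$ and satisfies every inequality $\ell_h\ge0$. We use the hyperplanes

$$
t_h(x)=ax_1+x_2-b,\qquad |a|\le1,\quad|b|\le2m+2,
$$

with the measure $\rho(a)\,da\,db$, where $\rho(a)=\max(0,1-|a|)$. By Lemma 1, a formulation of size $r$ gives $t_h(x)^2=\sum_{i=0}^ru_i(x)v_i(h)$.

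Let $\psi=\mathbf 1_{[1,2)}-\mathbf 1_{[0,1)}$, and define

$$
W(f)=\iint\mathbb E_x\big[\psi(t_h(x))f(x,h)\big]\rho(a)\,da\,db .
$$

Then $W(t_h^2)=\int t^2\psi(t)\,dt=2$. We claim that for bounded $u$ and $v$,

$$
|W(uv)|=O(m^{-1/2})\,\|u\|_\infty\|v\|_\infty . \tag{10}
$$

Let $\chi(s)=\int\psi(t)\psi(t+s)\,dt$. This function is bounded, even, supported in $[-2,2]$, and has integral zero. It therefore integrates every affine function to zero. The Cauchy–Schwarz inequality gives

$$
|W(uv)|^2\le(4m+4)\,\|v\|_\infty^2\ \mathbb E_{x,x'}\,u(x)u(x')\,\Gamma(x-x'),
$$

where $\Gamma(z)=\int\chi(az_1+z_2)\rho(a)\,da$.

If $z_1=0$, then $\Gamma(z)=\chi(z_2)$. Otherwise

$$
\Gamma(z)=\frac1{|z_1|}\int\chi(s)\,\rho\Big(\frac{s-z_2}{z_1}\Big)ds .
$$

Since $\rho$ is affine away from $0$ and $\pm1$, this vanishes unless $z_2$ is within distance $2$ of $0$ or $\pm z_1$. Since $\rho$ is $1$-Lipschitz, it is always $O(z_1^{-2})$. Thus $\sum_{z\in\mathbb Z^2}|\Gamma(z)|=O(1)$. The expectation over $x,x'$ is then $O(m^{-2})\|u\|_\infty^2$, which proves (10).

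Now take a nonzero term $uv$ of the factorization, scaled so that $\max u=1$. Then $v\le\max t_h^2\le36m^2$. Put $J=\lceil2\log_2m\rceil$. Split $X$ into the classes $2^{-j-1}<u\le2^{-j}$ for $0\le j<J$, and a last class where $u\le2^{-J}$.

On the last class, the product of the two sup norms is at most $36$. If $x$ is in class $j$ and $\psi(t_h(x))\ne0$, then $u(x)v(h)\le4$, so $v(h)\le2^{j+3}$. On that class we may therefore replace $v$ by $\min(v,2^{j+3})$ without changing its contribution to $W$. The product of the sup norms is then at most $8$.

By (10), each term satisfies $|W(u_iv_i)|=O(m^{-1/2}\log(2m))$. These values sum to $2$, so $r+1=\Omega(\sqrt n/\log n)$. ∎

**Proof of Corollary 5.** Implied constants may depend on $q$. Put $d=q-1$, $X=\{0,\dots,m\}^d$ and $\lambda=\lfloor n/(dm)\rfloor\ge n/(2dm)$. For each $x\in X$, the vector $\lambda x$ lists the first $d$ counts of a histogram.

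Map OUTER affinely to the first and second moments of these counts, divided by $\lambda$ and $\lambda^2$ respectively. The image $R$ contains $P(X)$. Apply Theorem 3 with $m$ in place of $n$. If $c_q$ is small enough, there are $h=(a,b)\in H$ and $\tau\in\mathrm{OUTER}$ whose image satisfies $\ell_h<-\varepsilon^2$. Here

$$
\varepsilon=\Theta(m^{-2}),\qquad\|a\|_\infty=O(m^{13}),\qquad|b|=O(m^{14}).
$$

Set $a_q=0$ and $f(i)=a_i/\lambda-b/n$ for $1\le i\le q$. Since $h\ne0$, we have $0<\|f\|_\infty=O(m^{14}/n)$. Consider the model in which the configuration $\xi$ has log-weight

$$
-\frac{1}{2\|f\|_\infty^2}\Big(\sum_{j=1}^nf(\xi_j)\Big)^2 .
$$

Expanding the square shows that the model is pairwise and exchangeable, with all log-potentials in $[-1,1]$. Every log-weight is nonpositive, so $A(\theta)\le n\ln q$.

The sum $\sum_jf(\xi_j)$ equals $t_h$ evaluated at the first $d$ counts divided by $\lambda$. Hence $\langle\theta,\cdot\rangle=-\ell_h/(2\|f\|_\infty^2)$ on $\mathcal M_{n,q}$, and therefore on its affine hull. Since $\tilde H(\tau)\ge0$,

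$$
B(\theta)\ge\frac{\varepsilon^2}{2\|f\|_\infty^2}=\Omega\Big(\frac{n^2}{m^{32}}\Big).
$$

Subtracting the bound on $A(\theta)$ completes the proof. ∎
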